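# A Sharp Regret Inequality for the Infinitely Divisible Natural Exponential Families, with Exact Minimax Rates in the Diagonal Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, under squared error loss, the mean vectors of $n$ independent observations from a known natural exponential family on $\mathbb R^p$, with natural parameters in a fixed compact set. The benchmark is the best rule, linear or not, applied to each observation separately.

For every infinitely divisible family, we prove that using the Bayes rule of a wrong prior costs at most $(4\Lambda+o(1))\,h\log(1/h)/\log\log(1/h)$. Here $h\to0$ is the squared Hellinger distance between the two mixtures, and $\Lambda$ is the largest covariance eigenvalue. No smoothness, lattice structure or independence of coordinates is assumed, and the constant is attained in the univariate normal and Poisson families. Consequently, for fixed $p$, the minimax regret is $O\big((\log n)^{p+1}/(n\log\log n)\big)$.

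For the infinitely divisible diagonal families with normal, Poisson, gamma or negative binomial coordinates, we obtain a coordinatewise inequality whose constant depends neither on $p$ nor on the dependence between coordinates. For these families, with $p$ fixed and a parameter set having interior points, we find the exact order of the minimax regret. It is $n^{-1}(\log n/\log\log n)^{p+1}$ in the normal and Poisson cases, and $n^{-1}(\log n)^p$ in the gamma, negative multinomial and hybrid cases. For the multinomial family, and for a multivariate gamma family that is not infinitely divisible, the regret does not tend to zero.

## 1 Introduction

Stein (1956) discovered that many normal means are estimated better together than one at a time. Robbins (1951, 1956) set a more demanding goal: to do nearly as well as the best rule that could be chosen with knowledge of the empirical distribution of the parameters. The amount by which an estimator misses that goal is its *regret*.

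Siapoutis, Richards and Sriperumbudur (2020), following Xie, Kou and Brown (2016), took up simultaneous estimation in the diagonal multivariate natural exponential families of Bar-Lev et al. (1994). They compare their estimators with other linear shrinkage estimators. This leaves open whether Robbins's goal can be reached in these families, whose coordinates are dependent, and at what rate.

For bounded parameters drawn from a prior, the optimal regret in the univariate Poisson and normal families is of order $n^{-1}(\log n/\log\log n)^2$ (Brown, Greenshtein and Ritov, 2013; Polyanskiy and Wu, 2021; Chen and Wu, 2026). For fixed Poisson means, see also arXiv:2612.48985. Nearly parametric upper bounds are known for multivariate normal means (Saha and Guntuboyina, 2020; Soloff, Guntuboyina and Sen, 2021) and for independent Poisson coordinates (Jana et al., 2023). A principal tool is an inequality bounding the regret by a Hellinger distance. It originates with Jiang and Zhang (2009), and rate-optimal versions are due to Jana, Polyanskiy and Wu (2022) for the Poisson family and to Chen and Wu (2026) for the univariate normal family. We know of no comparable published result for dependent Poisson, gamma or negative multinomial coordinates.

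We show that the normal and Poisson inequalities are instances of one inequality, which holds on compact parameter sets in every infinitely divisible family and every dimension. Its leading constant involves the family only through its largest variance, and the normal and Poisson families are extremal (Theorems 3.1 and 3.2).

We then determine the minimax regret in the diagonal families below (Theorem 5.2 and Proposition 5.3). For fixed $p$ and a compact parameter set with interior points, its order is decided by the sign of the leading coefficient $\nu_2$ of the marginal variance function, whatever the dependence.

| Family | $\nu_2$ | Order of the minimax regret |
|---|---|---|
| Normal; infinitely divisible Poisson | $0$ | $n^{-1}(\log n/\log\log n)^{p+1}$ |
| Infinitely divisible gamma, negative multinomial, hybrid | $>0$ | $n^{-1}(\log n)^p$ |
| Multinomial | $<0$ | $1$ |

The stronger benchmark has a price. Siapoutis et al. use only the variance function and allow unequal precisions, whereas we assume that all observations come from one known family.

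Our proof starts from the reduction of Chen and Wu (2026) and their idea of bounding a derivative by the function itself through a low-order expansion. We replace their orthogonal polynomials by semigroup interpolation, a technique of Ledoux (1995) and Houdré, Pérez-Abreu and Surgailis (1998). The sharp order and constant come from smoothing the reciprocal of the mixture density. Jiao, Venkat and Weissman (2017) earlier connected infinite divisibility with mismatched estimation, for a different loss. Our density estimator follows Le Cam (1973) and Birgé (1983), and our lower bounds perturb a prior linearly, as in Polyanskiy and Wu (2021).

Section 2 contains the definitions and Section 3 the general inequality. The estimator is constructed in Section 4, and Section 5 treats the diagonal families. Two longer lemmas are proved in the appendices.

## 2 The infinitely divisible multivariate natural exponential families

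Let $\mu$ be a probability measure on $\mathbb R^p$, not concentrated on an affine hyperplane, whose Laplace transform $L(\eta)=\int e^{\langle\eta,x\rangle}\mu(dx)$ is finite near the origin. Let $H$ be the interior of $\{L<\infty\}$. The *natural exponential family* generated by $\mu$ consists of the laws
$$P_\eta=f_\eta\,\mu,\qquad f_\eta(x)=e^{\langle\eta,x\rangle}/L(\eta),\qquad \eta\in H.$$
The mean of $P_\eta$ is $\theta=m(\eta)=\nabla\log L(\eta)$, and its covariance matrix is denoted by $\operatorname{Cov}(\eta)$. Replacing $\mu$ by any $P_\eta$ merely translates the parameter.

Throughout, $K$ is a compact subset of $H$, and
$$R=\max_K|\eta|,\qquad \Lambda=\max_K\|\operatorname{Cov}(\eta)\|_{\rm op}.$$
Positive constants $c,C$ may depend on $\mu$ and $K$ unless otherwise stated. For functions, $\|\cdot\|$ is the norm of $L^2(\mu)$. We put $\ell(t)=\log t/\log\log t$ for $t\ge e^e$, and $\ell(t)=e$ otherwise. Thus $\ell(t)$ is nondecreasing and $\ell(t)/t$ is decreasing.

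Our basic assumption is:

**(A)** The measure $\mu$ is infinitely divisible.

Let $\Sigma$ be its Gaussian covariance matrix and $\nu$ its Lévy measure. By the Lévy–Khintchine formula for Laplace transforms (Sato, 1999, Theorem 25.17), $P_\eta$ is infinitely divisible with the same $\Sigma$ and with Lévy measure $\nu_\eta(dy)=e^{\langle\eta,y\rangle}\nu(dy)$. Moreover,
$$m(\eta)=m(0)+\Sigma\eta+\int y\,(e^{\langle\eta,y\rangle}-1)\,\nu(dy),\qquad \operatorname{Cov}(\eta)=\Sigma+\int yy^\top\nu_\eta(dy).\tag{2.1}$$

The remaining definitions do not require (A). For a finite signed measure $\Delta$ on $K$, define on all of $\mathbb R^p$
$$f_\Delta=\int f_\eta\,\Delta(d\eta),\qquad Mf_\Delta=\int m(\eta)f_\eta\,\Delta(d\eta).$$
A *prior* is a probability measure $G$ on $K$. Its Bayes rule for the mean is $m_G=Mf_G/f_G$, and its Bayes risk $r(G)$ is concave in $G$. The risk of $m_{G'}$ under $G$ is $r(G)+\operatorname{Reg}(G,G')$, where
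$$\operatorname{Reg}(G,G')=\int|m_G-m_{G'}|^2f_G\,d\mu .$$
We write $h(G,G')=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2d\mu$. If $S=(G+G')/2$ and $\Delta=(G-G')/2$, then $|\Delta|\le S$ and
$$f_S\,(m_G-m_{G'})=2Mf_\Delta-(m_G+m_{G'})f_\Delta,\qquad \int\frac{f_\Delta^2}{f_S}\,d\mu\le h(G,G').\tag{2.2}$$
The identity is the one used by Chen and Wu (2026, Lemma 8). The inequality follows from $a^2\le2-2\sqrt{1-a^2}$.

Now let $Y_i\sim P_{\eta_i}$, $i=1,\dots,n$, be independent, with means $\theta_i=m(\eta_i)$. If $G_n$ is the empirical distribution of the $\eta_i$, then $r(G_n)$ is the least average risk of any rule $\hat\theta_i=g(Y_i)$. The *minimax regret* is
$$\mathcal R_n(K)=\inf_{\hat\theta}\ \sup_{\eta_1,\dots,\eta_n\in K}\Big\{\frac1n\sum_{i=1}^nE|\hat\theta_i-\theta_i|^2-r(G_n)\Big\},$$
where each $\hat\theta_i$ may use all the data. If the $\eta_i$ are drawn independently from $G$, then $E\,r(G_n)\le r(G)$. Therefore
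$$\mathcal R_n(K)\ge\inf_{\hat\theta}\sup_G\frac1n\sum_{i=1}^nE_G|\hat\theta_i-m_G(Y_i)|^2.\tag{2.3}$$

## 3 A regret inequality for the infinitely divisible families

The two main results of this section are as follows.

**Theorem 3.1.** *Suppose that (A) holds. Then, uniformly over priors $G,G'$ on $K$, as $h=h(G,G')\to0$,*
$$\operatorname{Reg}(G,G')\le(4\Lambda+o(1))\,h\,\ell(1/h).$$
*In particular, $\operatorname{Reg}(G,G')\le Ch\,\ell(1/h)$ for all priors on $K$, the bound being zero when $h=0$.*

**Theorem 3.2.** *In the univariate normal and Poisson families, with $K$ an interval of positive length, the constant $4\Lambda$ cannot be decreased.*

The proofs are at the end of the section. We first bound the energy of a very smooth function by its second moment. Define
$$\Gamma_\eta(a)(x)=\langle\nabla a(x),\Sigma\nabla a(x)\rangle+\int\big(a(x+y)-a(x)\big)^2\nu_\eta(dy).$$

**Lemma 3.3.** *Suppose that (A) holds, that $\tau>0$, and that $|\partial^\alpha a|\le A^{|\alpha|+1}(|\alpha|!)^\tau$ on $\mathbb R^p$ for all multi-indices $\alpha$. Then, with $C=C(A,\mu,K)$,*
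$$E_\eta\Gamma_\eta(a)\le k\,E_\eta a^2+C^k(k!)^{2\tau-1},\qquad \eta\in K,\ k\ge1.$$

*Proof.* Let $Q_t$ be the semigroup of the Lévy process whose law at time one is $P_\eta$. For a bounded smooth function $u$ with bounded derivatives, put
$$g_u(t)=Q_t\big[(Q_{1-t}u)^2\big](0),\qquad0\le t\le1.$$
The generator $\mathcal A$ satisfies $\mathcal A(u^2)-2u\mathcal Au=\Gamma_\eta(u)$. Hence $g_u'(t)=Q_t[\Gamma_\eta(Q_{1-t}u)](0)$.

Write $\Gamma_\eta(u)=\int(D_\omega u)^2\,\Pi(d\omega)$. Here $D_\omega$ is either the derivative along one of the $p$ columns of $\Sigma^{1/2}$ or a difference $u(\cdot+y)-u$. The measure $\Pi$ is counting measure on the former and $\nu_\eta$ on the latter. Each $D_\omega$ commutes with $Q_t$, so $g_u'=\int g_{D_\omega u}\,\Pi(d\omega)$.

Set $|\omega|_*=1$ for a derivative and $|\omega|_*=\min(1,|y|)$ for a difference. Then $\int|\omega|_*^2\,d\Pi\le p+p\Lambda$. Writing each difference with $|y|\le1$ as the integral of a derivative, and bounding the other differences trivially, we obtain
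$$|D_{\omega_1}\cdots D_{\omega_k}a|\le C^k(k!)^\tau\prod_i|\omega_i|_* .$$
We may therefore iterate the formula for $g_u'$. For $g=g_a$ this gives
$$0\le g^{(k)}(t)\le C^k(k!)^{2\tau},\qquad k\ge1.$$
Taylor's formula for $g$ shows that $\sum_{l<k}g^{(l)}(0)/l!\le g(1)$. Taylor's formula for $g'$ then gives
$$g'(1)\le\sum_{l<k}l\,\frac{g^{(l)}(0)}{l!}+\frac{C^k(k!)^{2\tau}}{(k-1)!}\le k\,g(1)+(2C)^k(k!)^{2\tau-1}.$$
Finally, $g(1)=E_\eta a^2$ and $g'(1)=E_\eta\Gamma_\eta(a)$. ∎

The lemma is useful only for $\tau<1/2$. The ratio $f_\Delta/f_S$ is not that smooth in general, because it can have complex poles. We shall smooth its denominator with the following kernel.

**Lemma 3.4.** *For every $\tau>0$ there are a constant $A$ and a probability density $\varphi$ on $\mathbb R^p$ such that*
$$\int\varphi(y)e^{R|y|}dy\le1+\tau,\qquad\int|\partial^\alpha\varphi(y)|e^{R|y|}dy\le A^{|\alpha|+1}(|\alpha|!)^\tau\quad\text{for all }\alpha.$$

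*Proof.* Take an even integer $N\ge1/\tau$, and let $\varphi_0$ be the Fourier transform of $e^{-\xi^N}$. It is real. Moving the line of integration to $\operatorname{Im}\xi=\pm1$ gives
$$|\varphi_0^{(k)}(y)|\le Ce^{-|y|}\int(1+|\xi|)^ke^{-\xi^N/2}d\xi\le C^{k+1}(k!)^{1/N}e^{-|y|}.$$
Let $\varphi(y)$ be proportional to $\prod_j\varphi_0(y_j/s)^2$. For small fixed $s$, the first assertion follows by dominated convergence and the second by the Leibniz rule. ∎

**Proposition 3.5.** *Suppose that (A) holds. For every $\epsilon>0$ there is $t_0$ such that, for all $t\ge t_0$, all nonzero finite measures $S$ on $K$, and all $\Delta$ with $|\Delta|\le S$,*
$$\int\frac{|Mf_\Delta|^2}{f_S}\,d\mu\le(\Lambda+\epsilon)\,\ell(t)\int\frac{f_\Delta^2}{f_S}\,d\mu+\frac{S(K)}t.$$

*Proof.* By homogeneity assume that $S(K)=1$. Write $f=f_S$, $F=f_\Delta$ and $\chi=\int F^2/f\,d\mu$. Fix $0<\tau<1/3$. The constants below may depend on $\tau$, but not on $S$ or $\Delta$. We have
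$$e^{-R|y|}\le f(x+y)/f(x)\le e^{R|y|},\qquad|\partial^\alpha F|\le R^{|\alpha|}f.$$
Put $u=\varphi*(1/f)$. By Lemma 3.4 and Jensen's inequality,
$$(1+\tau)^{-1}\le uf\le1+\tau,\qquad|\partial^\alpha u|\le A^{|\alpha|+1}(|\alpha|!)^\tau/f.$$
Factor $F=ab$, with $a=Fu$ and $b=1/u$. By the Leibniz rule, $a$ satisfies the hypothesis of Lemma 3.3. Also,
$$\int a^2f\,d\mu\le(1+\tau)^2\chi,\qquad b\le(1+\tau)f,\qquad|\nabla b|\le Cf.$$

By (2.1), $M$ is the restriction to mixtures of the operator
$$Mv(x)=m(0)v(x)+\Sigma\nabla v(x)+\int y\,\big(v(x+y)-v(x)\big)\,\nu(dy).$$
Hence $MF=a\,Mb+U$, where
$$U(x)=b(x)\Sigma\nabla a(x)+\int y\,\big(a(x+y)-a(x)\big)\,b(x+y)\,\nu(dy).$$
We use the identity
$$f(x+y)\,\nu(dy)=\int f_\eta(x)\,\nu_\eta(dy)\,S(d\eta).\tag{3.1}$$
Splitting the integral defining $Mb$ at $|y|=1$, we obtain $|Mb|\le Cf$ from (3.1) and (2.1). Thus $\int|a\,Mb|^2/f\,d\mu\le C\chi$.

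For a unit vector $v$, (3.1), the Cauchy–Schwarz inequality and (2.1) give
$$\begin{aligned}|\langle v,U(x)\rangle|&\le(1+\tau)\int f_\eta(x)\Big[|\langle v,\Sigma\nabla a(x)\rangle|+\int|\langle v,y\rangle|\,|a(x+y)-a(x)|\,\nu_\eta(dy)\Big]S(d\eta)\\&\le(1+\tau)\Lambda^{1/2}\int f_\eta(x)\,\Gamma_\eta(a)(x)^{1/2}\,S(d\eta).\end{aligned}$$
Take the supremum over $v$, apply the Cauchy–Schwarz inequality in $\eta$, and use Lemma 3.3. Then
$$\int\frac{|U|^2}f\,d\mu\le(1+\tau)^2\Lambda\int E_\eta\Gamma_\eta(a)\,S(d\eta)\le(1+\tau)^4\Lambda k\chi+C^k(k!)^{2\tau-1}.$$
Choose $k=\lceil\ell(t)/(1-3\tau)\rceil$. The last term equals $t^{-(1-2\tau)/(1-3\tau)+o(1)}=o(1/t)$. Consequently
$$\int\frac{|MF|^2}f\,d\mu\le\big[(1+\tau)^5\Lambda k+C\big]\chi+o(1/t).$$
It remains to take $\tau$ small and then $t$ large. ∎

*Proof of Theorem 3.1.* Take $S,\Delta$ as in (2.2), and write $f=f_S$, $F=f_\Delta$. For $\tau>0$ we have $f_G=f+F\le(1+\tau)f+F^2/(4\tau f)$. All Bayes rules are bounded by $\max_K|m|$. So (2.2) yields
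$$\operatorname{Reg}(G,G')\le(1+\tau)\Big[2\Big(\int\frac{|MF|^2}f\,d\mu\Big)^{1/2}+Ch^{1/2}\Big]^2+\frac{Ch}\tau .$$
Apply Proposition 3.5 with $t=1/h$, or with $t\to\infty$ if $h=0$. Since $\tau$ and $\epsilon$ are arbitrary, the first assertion follows. The second follows because the regret is bounded. ∎

*Proof of Theorem 3.2.* Parametrize by the mean. Take $\mu$ to be a member with natural parameter interior to $K$, mean $\theta_0$, and variance $V$ as close to $\Lambda$ as we please. In both families,
$$\int f_\theta f_{\theta'}\,d\mu=\exp\{(\theta-\theta_0)(\theta'-\theta_0)/V\}.$$
Put $\mathcal D=M-\theta_0$ and $a_l=\int(\theta-\theta_0)^l\,d\Delta$. Then
$$\|f_\Delta\|^2=\sum_l\frac{a_l^2}{l!\,V^l},\qquad\|\mathcal Df_\Delta\|^2=\sum_l lV\,\frac{a_l^2}{l!\,V^l}.$$
For small fixed $\kappa>0$ and $w=e^{-(2R+1)k}$, take
$$\Delta=w\,2^{-k}\sum_{i=0}^k(-1)^i\binom ki\delta_{\theta_0+\kappa i/k},\qquad G,G'=(1-w)\delta_{\theta_0}+|\Delta|\pm\Delta.$$
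Here $a_l=0$ for $l<k$, and $|a_k|=w\,k!\,(\kappa/2k)^k$. Hence
$$\|\mathcal Df_\Delta\|^2\ge kV\|f_\Delta\|^2,\qquad\|f_\Delta\|^2\ge w^2c^k/k!.$$
As $k\to\infty$, both $f_G$ and $f_{G'}$ tend to one uniformly on $\{|x|\le2k\}$. The complement of this set contributes at most $w^2C^k/(2k)!=o(\|f_\Delta\|^2)$ to $\|\mathcal Df_\Delta\|^2$. Therefore (2.2) gives
$$\operatorname{Reg}(G,G')\ge(4-o(1))\,kV\|f_\Delta\|^2.$$
Since $f_G,f_{G'}\ge1-w$, we have $0<h\le\bar h:=\|f_\Delta\|^2/(1-w)\to0$. Finally, $h\,\ell(1/h)\le\bar h\,\ell(1/\bar h)\le(1+o(1))\,k\|f_\Delta\|^2$. ∎

## 4 Shrinkage estimation with an estimated prior

Split $\{1,\dots,n\}$ uniformly at random into sets $I$ and $J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Compute priors $\hat G_I$ and $\hat G_J$ from the two halves, and put
$$\hat\theta_i=m_{\hat G_I}(Y_i)\ \ (i\in J),\qquad\hat\theta_i=m_{\hat G_J}(Y_i)\ \ (i\in I).\tag{4.1}$$
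Averaging over the splits removes the randomization without increasing the risk.

**Theorem 4.1.** *Suppose that (A) holds. Then, for $n\ge2$,*
$$\mathcal R_n(K)\le C\,(\log n)^p\,\ell(n)/n .$$
*The bound is achieved by (4.1) with the priors of Lemma 4.2. With maximum likelihood priors on $K$, it is achieved up to a factor $\log n$.*

Let $N_n$ be the least dimension of a space $\mathcal E$ of $\mu$-integrable functions with the following property. There is a function $\zeta\ge0$ with $\int\zeta\,d\mu\le n^{-3}$ such that every prior $G$ satisfies $|f_G-v|\le\zeta$ on the support of $\mu$, for some $v\in\mathcal E$.

**Lemma 4.2.** *There is a prior $\hat G$, computed from $Y_1,\dots,Y_n$, such that $E\,h(\hat G,G_n)\le CN_n/n$ for all $\eta_1,\dots,\eta_n\in K$. A maximizer of $\prod_if_G(Y_i)$ over the priors on $K$ satisfies the same bound multiplied by $\log(2n)$.*

The proof is in Appendix A. The first of these estimators is a theoretical construction, and we make no claim about its computational cost.

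**Lemma 4.3.** *The function $\sup_Kf_\eta$ is integrable, and $N_n\le C(\log n)^p$ for $n\ge2$. If the family is normal, or if all its coordinates are Poisson, then $N_n\le C\ell(n)^p$. For a product of families, these bounds may be multiplied.*

*Proof.* Choose $\epsilon>0$ such that $E_\eta e^{2\epsilon|Y|}$ is bounded on $K$. Cover $K$ by finitely many balls of radius $\epsilon$ with centers $\eta_0\in K$. On each ball, $f_\eta$ is a bounded multiple of $f_{\eta_0}e^{\langle\eta-\eta_0,x\rangle}$. This proves integrability.

Truncate the exponential series at degree $k$. For every $s\ge1$, the error is at most $Cs^{-k}f_{\eta_0}(x)e^{s\epsilon|x|}$. The approximants lie in a space of dimension at most $Ck^p$, and they can be integrated against $G$. Taking $s=2$ and $k=\lceil C\log n\rceil$ gives the general bound.

In the normal case, $s=\sqrt k$ gives integrated error at most $C^kk^{-k/2}$. In the Poisson case, use the functions supported on $\{0,\dots,k\}^p$; the integral of $\sup_Kf_\eta$ outside this box is at most $Ce^{-ck\log k}$. In both cases $k=\lceil C\ell(n)\rceil$ suffices. For a product family, use the tensor product of the spaces. ∎

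*Proof of Theorem 4.1.* Let $G_I,G_J$ be the empirical distributions of the parameters in the two halves. Given the split and the observations in $I$, the average risk on $J$ is $r(G_J)+\operatorname{Reg}(G_J,\hat G_I)$. By concavity, $E\,r(G_J)\le r(G_n)$.

The variance bound for sampling without replacement gives
$$E\,h(G_J,G_n)\le\int\frac{\operatorname{Var}f_{G_J}}{f_{G_n}}\,d\mu\le\frac1{|J|}\int\frac{\int f_\eta^2\,G_n(d\eta)}{f_{G_n}}\,d\mu\le\frac1{|J|}\int\sup_Kf_\eta\,d\mu\le\frac Cn .$$
The same holds for $I$. By Lemma 4.2 and the triangle inequality for $\sqrt h$,
$$E\,h(G_J,\hat G_I)\le CN_n/n.\tag{4.2}$$
Now apply Theorem 3.1 and the inequality $h\,\ell(1/h)\le\ell(n)(h+1/n)$. Repeating the argument with the halves interchanged, we obtain
$$\mathcal R_n(K)\le C\,\ell(n)N_n/n.\tag{4.3}$$
Lemma 4.3 completes the proof. For maximum likelihood priors, (4.2) acquires a factor $\log n$. ∎

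## 5 Minimax regret for the diagonal multivariate natural exponential families

A family is *diagonal* if the variance of each coordinate is a function $V_j$ of the mean of that coordinate alone. In this section we add the assumption:

**(B)** As $\eta$ varies, the law of each coordinate stays in one of four families: normal with fixed variance, Poisson, gamma with fixed shape, or negative binomial with fixed index.

These are the marginals of the normal, Poisson, gamma, negative multinomial and hybrid types of Bar-Lev et al. (1994). Assumption (A) holds for the normal and the classical negative multinomial distributions. It also holds for the gamma and Poisson distributions in Propositions 6.1 and 6.2 of Siapoutis et al. (2020), since every positive power of their Laplace transforms is again a Laplace transform.

Let $\operatorname{Reg}_j$ denote the contribution of coordinate $j$ to $\operatorname{Reg}$.

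**Theorem 5.1.** *Suppose that (A) and (B) hold, and that $|m_j|\le\bar\theta$ on $K$. For all priors $G,G'$ on $K$, with $h=h(G,G')$,*
$$\operatorname{Reg}_j(G,G')\le\begin{cases}C_j\,h,&\text{for a gamma or negative binomial coordinate,}\\C_j\,h\,\ell(1/h),&\text{for a normal or Poisson coordinate.}\end{cases}$$
*The constant $C_j$ depends only on $\bar\theta$ and the $j$th marginal family.*

Thus the regret per coordinate is controlled by the Hellinger error with no dependence on the dimension. The next theorem, in contrast, concerns a fixed family.

**Theorem 5.2.** *Suppose that (A) and (B) hold, and that $K$ has nonempty interior. Let $q$ be the number of gamma and negative binomial coordinates. Then, as $n\to\infty$,*
$$\mathcal R_n(K)\asymp\begin{cases}n^{-1}(\log n)^p,&q=p,\\n^{-1}(\log n)^q\,\ell(n)^{p-q+1},&q<p.\end{cases}$$
*This order is attained by (4.1) with the priors of Lemma 4.2.*

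Assumption (A) cannot be deleted from Theorems 3.1, 4.1, 5.1 or 5.2.

**Proposition 5.3.** *Let $K$ have nonempty interior. Then $\inf_n\mathcal R_n(K)>0$ for:*

1. *every family with finite support, including the multinomial family;*
2. *the diagonal gamma family formed by the laws of $(Z_1^2,Z_2^2,(Z_1+Z_2)^2)$, where $Z$ is centered bivariate normal with arbitrary nonsingular covariance matrix.*

We need two lemmas. The first is contained in the classification of Bar-Lev et al. (1994), and we include a short proof. Write $1_T$ for the indicator vector of a set $T$ of coordinates.

**Lemma 5.4.** *Under (A) and (B), the normal coordinates, the Poisson coordinates and the remaining coordinates form three independent blocks. The Poisson block has the law of $\sum_{T\ne\emptyset}X_T1_T$, where the $X_T$ are independent Poisson variables with means $c_T\ge0$.*

*Proof.* Let $c=\partial_lm_j=\partial_jm_l$. Differentiating $\partial_jm_j=V_j(m_j)$ gives $\partial_jc=V_j'c$, and then $\partial_l\partial_jc=V_j''c^2+V_j'V_l'c$. By symmetry, $(V_j''-V_l'')c^2=0$. The constant $V_j''$ is positive in the third block and zero elsewhere. So $\log L$ splits, and the third block is independent of the others.

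The normal coordinates have no jumps and the other coordinates have no Gaussian part, so the normal block is also independent of the rest. Each Poisson coordinate has no drift and has only unit jumps. This gives the last assertion. ∎

For the second lemma, put $\mathcal D=M-m(0)$. Suppose that $K_0\subset K$ is compact, that $0\in K_0$, and that $\bar f=\sup_{K_0}f_\eta$ belongs to $L^4(\mu)$.

**Lemma 5.5.** *For all sufficiently large $n$, the following holds. If $\Delta_1,\dots,\Delta_N$ are signed measures on $K_0$ such that*
$$\sum_l\|\Delta_l\|_{\rm TV}\le n^{1/5},\qquad\Big\|\sum_lt_lf_{\Delta_l}\Big\|\le2|t|\quad(t\in\mathbb R^N),$$
*then*
$$\mathcal R_n(K)\ge\frac1{72n}\Big(\sum_l\|\mathcal Df_{\Delta_l}\|^2-1\Big).$$

This is proved in Appendix B.

*Proof of Theorem 5.1.* All constants in this proof depend only on $\bar\theta$ and the $j$th marginal family. Take $S,\Delta$ as in (2.2), and write $f=f_S$, $F=f_\Delta$. Since $f_G\le2f$,
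$$\operatorname{Reg}_j(G,G')\le16\int\frac{(M_jF)^2}f\,d\mu+16\bar\theta^2h.$$
It suffices to bound the integral.

*Gamma and negative binomial coordinates.* Let $\lambda$ be the shape or index, and let $dt$ denote Lebesgue or counting measure, respectively. Under $P_\eta$, the coordinate has density proportional to $b(t)\beta^t$. Here $b(t)=t^{\lambda-1}$ or $b(t)=\Gamma(\lambda+t)/t!$, and $\beta=\beta(\eta)$ is bounded away from one because $m_j\le\bar\theta$. The image of $y_j\nu_\eta(dy)$ under $y\mapsto y_j$ is $\lambda\beta^t\,dt$ on $t>0$. There is no drift, so
$$M_jF(x)=\int F(x+y)\,y_j\,\nu(dy).$$
Put $\rho(t)=(1+t)^2$ and
$$W(x)=\frac\lambda{b(x)}\int_{0<t\le x}\frac{b(x-t)}{\rho(t)}\,dt.$$
For $t\le x/2$, the ratio $b(x-t)/b(x)$ is bounded. The remaining values of $t$ contribute at most $C/(1+x)$. Hence $W$ is bounded.

By the convolution formula,
$$E_\eta W(Y_j)=\int_{t>0}\frac{\lambda\beta^t}{\rho(t)}\,dt=\int\frac{y_j}{\rho(y_j)}\,\nu_\eta(dy)\qquad(\eta\in H),$$
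where $Y_j$ denotes the $j$th coordinate of $Y\sim P_\eta$. Multiply by $L(\eta)$ and use the uniqueness of Laplace transforms. We obtain an identity of measures on $\mathbb R^p$:
$$\mu*\Big(\frac{y_j}{\rho(y_j)}\,\nu\Big)=W(x_j)\,\mu.\tag{5.1}$$
This is where diagonality enters: the density on the right involves only the marginal family.

By the Cauchy–Schwarz inequality,
$$(M_jF(x))^2\le\int\rho(y_j)f(x+y)\,y_j\,\nu(dy)\cdot\int\frac{F^2}f(x+y)\,\frac{y_j}{\rho(y_j)}\,\nu(dy).$$
The first factor is at most $Cf(x)$, by (3.1). Hence (5.1) gives
$$\int\frac{(M_jF)^2}f\,d\mu\le C\int W(x_j)\frac{F^2}f\,d\mu,\tag{5.2}$$
which is at most $Ch$. We note for later use that (5.2) does not require $|\Delta|\le S$.

*Poisson coordinates.* The same argument applies with $\rho=1$ and $W(x)=x$. Since $|F|\le f$, the integral on the right of (5.2) is at most
$$sh+\sup_KE_\eta[Y_j;\,Y_j>s]$$
for every $s>0$. The Poisson tail is at most $h$ when $s=C\ell(1/h)$. This truncation is as in the univariate analysis of Jana, Polyanskiy and Wu (2022).

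*Normal coordinates.* Under every $P_\eta$, the vector $Y'=Y-Y_j\Sigma e_j/\Sigma_{jj}$ is independent of $Y_j$. Thus $f_\eta(Y)$ is the product of the likelihood ratio $g_\eta(Y')$ of $Y'$ and the univariate normal likelihood ratio of $Y_j$.

Fix $y'$. Apply Proposition 3.5, for the univariate normal family with means in $[-\bar\theta,\bar\theta]$, to the images under $m_j$ of $g_\eta(y')S(d\eta)$ and $g_\eta(y')\Delta(d\eta)$. Integrating over $y'$ gives
$$\int\frac{(M_jF)^2}f\,d\mu\le C\ell(t)h+\frac1t\qquad(t\ge t_0).$$
Take $t=\max(t_0,1/h)$. ∎

*Proof of Theorem 5.2.* By Lemmas 4.3 and 5.4, $N_n\le C(\log n)^q\ell(n)^{p-q}$. If $q<p$, the upper bound is (4.3). If $q=p$, use Theorem 5.1 in place of Theorem 3.1 after (4.2).

For the lower bound, translate the parameter so that $0$ is interior to $K$. Let $K_0$ be a product of small closed balls, one for each nonempty block. We first work in each block separately, writing $d$ for its dimension.

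We use equally spaced product grids with $k+1$ points on each side of a fixed cube. The coefficients of each Lagrange interpolation polynomial of such a grid have absolute sum at most $C^k$. Indeed, for a side of length $\kappa$, the one-dimensional denominators are $(\kappa/k)^k\,i!\,(k-i)!\ge(\kappa/2e)^k$.

*The gamma and negative binomial block.* By (5.2) with $S=\delta_0$, we have $\|M_jf_\Delta\|\le C\|f_\Delta\|$ for every $\Delta$. Iterating,
$$\Big|\int m(\eta)^\alpha\,\Delta(d\eta)\Big|=\Big|\int M^\alpha f_\Delta\,d\mu\Big|\le C^{|\alpha|}\|f_\Delta\|.$$
The map $m$ is a local diffeomorphism, so we may place a grid of mean values in a small cube $m(0)+[0,\kappa]^d$. Integrating the Lagrange polynomials shows that $\|\Delta\|_{\rm TV}\le C^k\|f_\Delta\|$ for all $\Delta$ on this grid.

The corresponding functions $f_\Delta$ therefore form a space of dimension $N=(k+1)^d$. Choose an orthonormal basis $f_{\Delta_l}$. The operator $\mathcal D_1$ preserves this space, and its eigenvalues are the grid values of $m_1-m_1(0)$. So its trace is $N\kappa/2$, and
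$$\sum_l\|\mathcal Df_{\Delta_l}\|^2\ge\frac1N\Big(\sum_l\langle\mathcal D_1f_{\Delta_l},f_{\Delta_l}\rangle\Big)^2=\frac{N\kappa^2}4.\tag{5.3}$$
Taking $k=\lfloor c\log n\rfloor$ ensures that $\sum_l\|\Delta_l\|_{\rm TV}\le n^{1/15}$.

*The normal block.* An affine change of variables affects only constants, so assume that $\mu$ is standard normal. Then $\mathcal D=\nabla$. With $\mathrm{He}_\alpha$ denoting the Hermite polynomials,
$$\Big|\int\eta^\alpha\,d\Delta\Big|=|\langle\mathrm{He}_\alpha,f_\Delta\rangle|\le\sqrt{\alpha!}\,\|f_\Delta\|.$$
The same construction gives $N=(k+1)^d$ orthonormal functions $f_{\Delta_l}$, with $\|\Delta_l\|_{\rm TV}\le e^{Ck\log k}$. The numbers $w_\alpha=\sum_l\langle f_{\Delta_l},\mathrm{He}_\alpha\rangle^2/\alpha!$ lie in $[0,1]$ and sum to $N$. At most $N/2$ multi-indices satisfy $|\alpha|\le ck$. Hence
$$\sum_l\|\mathcal Df_{\Delta_l}\|^2=\sum_\alpha|\alpha|w_\alpha\ge ckN/2.\tag{5.4}$$
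Taking $k=\lfloor c\,\ell(n)\rfloor$ again ensures that $\sum_l\|\Delta_l\|_{\rm TV}\le n^{1/15}$.

*The Poisson block.* Let $\mathcal Z$ be the set of points $z\in\{0,\dots,k\}^d$ with $\mu(z)>0$. The vectors $1_T$ with $c_T>0$ span $\mathbb R^d$, so $N=|\mathcal Z|\asymp k^d$. Each $z\in\mathcal Z$ is a sum of at most $dk$ of these vectors, so $\mu(z)\ge e^{-Ck\log k}$.

In the variables $u_j=e^{\eta_j}$ we have $f_\eta(x)=u^x/L(\eta)$. Fix an integer $A\ge2$ and take a grid in $u$ with $Ak+1$ points on each side. At each grid point, let the mass of $\Delta_z$ be $L(\eta)\mu(z)^{-1/2}$ times the coefficient of $u^z$ in the Lagrange polynomial of that point. Then
$$f_{\Delta_z}(x)=\mu(z)^{-1/2}\,1\{x=z\}\quad\text{on }\{0,\dots,Ak\}^d,\qquad\|\Delta_z\|_{\rm TV}\le C^{Ak}e^{Ck\log k}.$$
Outside this larger box, the $L^2(\mu)$ norm of $f_{\Delta_z}$ is at most
$$\|\Delta_z\|_{\rm TV}\,\|\bar f\|_{L^4(\mu)}\,\mu\{\max_jx_j>Ak\}^{1/4}\le C^{Ak}e^{(C-cA)k\log k}.$$
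For a sufficiently large fixed $A$ and all large $k$, this is at most $e^{-k}$. Thus $\|\sum_zt_zf_{\Delta_z}\|\le2|t|$ and $\|f_{\Delta_z}\|\ge1$.

In this block,
$$\mathcal DF(x)=\sum_Tc_T1_T\,\big(F(x+1_T)-F(x)\big),\qquad z_j\,\mu(z)=\sum_{T\ni j}c_T\,\mu(z-1_T).$$
The second identity follows by differentiating the generating function. Evaluating the first at the points $x=z-1_T$ gives
$$\|\mathcal Df_{\Delta_z}\|^2\ge\sum_Tc_T^2\,|T|\,\frac{\mu(z-1_T)}{\mu(z)}\ge\Big(\min_{c_T>0}c_T\Big)\sum_jz_j .$$
Since $\mathcal Z$ consists of $N\asymp k^d$ distinct lattice points,
$$\sum_z\|\mathcal Df_{\Delta_z}\|^2\ge ckN.\tag{5.5}$$
We take $k=\lfloor c\,\ell(n)\rfloor$, so that $\sum_z\|\Delta_z\|_{\rm TV}\le n^{1/15}$.

*Combining the blocks.* Form all products of these measures, with one factor from each block. Total variations multiply, and the Gram matrix is the tensor product of the Gram matrices of the blocks. So Lemma 5.5 applies. The number of products is of order $(\log n)^q\ell(n)^{p-q}$.

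The components of $\mathcal D$ belonging to one block act only on that factor, and the other factors have norm at least one. If $q<p$, then (5.4) or (5.5) shows that the sum in Lemma 5.5 is at least $c(\log n)^q\ell(n)^{p-q+1}$. If $q=p$, then (5.3) shows that it is at least $c(\log n)^p$. ∎

*Proof of Proposition 5.3.* It suffices to find $\Delta$ such that $f_\Delta$ vanishes $\mu$-almost everywhere and $Mf_\Delta$ does not. Its normalized positive and negative parts are then priors $G,G'$ with the same mixture and different Bayes rules. By (2.3), $\mathcal R_n(K)\ge\operatorname{Reg}(G,G')/4>0$.

Case 1 is the familiar failure of identifiability, noted for the binomial family by Robbins (1956). The functions $\eta\mapsto E_\eta g(Y)$ on $K$ form a finite-dimensional space $\mathcal U$ containing the constants. The powers of $m_1$ are linearly independent, so $m_1u\notin\mathcal U$ for some $u\in\mathcal U$. Choose $\Delta$ to annihilate $\mathcal U$ but not $m_1u$.

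In case 2, parametrize by the covariances $\sigma=(\sigma_{11},\sigma_{12},\sigma_{22})$. By the heat equation, the density of $Z$ is annihilated by
$$\Box=4\,\partial_{\sigma_{11}}\partial_{\sigma_{22}}-\partial_{\sigma_{12}}^2 .$$
Take $\Delta=(\Box\phi)\,d\sigma$, where $\phi$ is a smooth probability density supported in the interior of the parameter set. Integration by parts gives $f_\Delta=0$ almost everywhere, while
$$\int x_2\,M_1f_\Delta\,d\mu=\int\sigma_{11}\sigma_{22}\,\Box\phi\,d\sigma=4.\qquad\blacksquare$$

# Appendix

## A Proof of Lemma 4.2

Write $N=N_n$ and $d=\sqrt h$. Put $r^2=AN/n$, where $A$ is a large absolute constant. We may assume that $r\le1$. Let $\mathcal N$ be a maximal $r$-separated set of priors, and choose $G_0\in\mathcal N$ with $d(G_0,G_n)\le r$.

*Counting.* We claim that, for $s\ge1$, at most $(Cs^4)^N$ points of $\mathcal N$ lie within distance $sr$ of $G_0$. It suffices to consider $s\le2/r$. Define
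$$\Phi(u)=\int\frac{u^2}{f_{G_0}+|u|}\,d\mu .$$
This functional is convex and even. It satisfies
$$\Phi(u)\le\int|u|\,d\mu,\qquad\Phi(u+v)\le2\Phi(u)+2\Phi(v),\qquad\Phi(f_G-f_{G_0})\le4h(G,G_0).$$

Let $G,G'$ lie in the ball, and put $u=f_G-f_{G'}$ and $B=\{f_G<f_{G_0}/4\}$. The complement of $B$ contributes at most $5\Phi(u)$ to $h(G,G')$. The set $B$ contributes at most $z=\int_B|u|\,d\mu$. Since $\int_Bf_{G_0}\,d\mu\le4s^2r^2$, the Cauchy–Schwarz inequality gives $z^2\le\Phi(u)(4s^2r^2+z)$. Therefore
$$h(G,G')\le6\Phi(u)+2sr\,\Phi(u)^{1/2}.\tag{A.1}$$

Choose $v_G\in\mathcal E$ within $2n^{-3}$ of $f_G-f_{G_0}$ in $L^1(\mu)$. Then $v_G$ lies in the symmetric convex body $\mathcal C=\{v\in\mathcal E:\Phi(v)\le12s^2r^2\}$. If $v_G-v_{G'}\in\gamma\mathcal C$, with $\gamma=cs^{-4}$, then
$$\Phi(u)\le24\gamma s^2r^2+8n^{-3}\le(24c+32A^{-2})\,r^2/s^2.$$
For small $c$ and large $A$, (A.1) then gives $d(G,G')<r$. Hence, for the points of $\mathcal N$ in the ball, the sets $v_G+(\gamma/2)\mathcal C$ are disjoint subsets of $2\mathcal C$. Comparing volumes proves the claim. In particular, $\mathcal N$ is finite.

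*Testing.* For distinct $G,G'\in\mathcal N$, put
$$u=\frac{f_{G'}-f_G}{f_{G'}+f_G},\qquad\kappa^2=\int u^2(f_G+f_{G'})\,d\mu\ge h(G,G').$$
Say that $G'$ beats $G$ if $n^{-1}\sum_iu(Y_i)$ exceeds $\frac12\int u\,(f_G+f_{G'})\,d\mu$, breaking ties by a fixed order. This threshold equals $\int uf_G\,d\mu+\kappa^2/2$.

If $d(G,G_n)\le\kappa/10$, then
$$\|u\sqrt{f_{G_n}}\|\le1.1\,\kappa,\qquad\Big|\int u\,(f_{G_n}-f_G)\,d\mu\Big|\le\kappa^2/4.$$
The variables $u(Y_i)$ are independent and bounded by one, and the average of the laws of the $Y_i$ is $f_{G_n}\mu$. By Bernstein's inequality, $G'$ beats $G$ with probability at most $e^{-cn\kappa^2}$.

Let $D(G)$ be the largest distance from $G$ to a point that beats it, or zero if there is none. Let $\hat G$ minimize $D$ over $\mathcal N$. Of two distinct points one beats the other, so $d(\hat G,G_0)\le D(G_0)$. For $s\ge10$ and large $A$,
$$P\{D(G_0)\ge sr\}\le\sum_{l\ge0}\big(C(2^{l+1}s)^4\big)^Ne^{-cAN4^ls^2}\le e^{-s^2}.$$
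Thus $E\,h(\hat G,G_n)\le Cr^2$.

*Maximum likelihood.* By Auerbach's lemma, $\mathcal E$ has a basis $v_1,\dots,v_N$ of unit $L^1(\mu)$ norm whose coordinate functionals have norm one. Round the coefficients of the approximant of $f_G$ to multiples of $n^{-3}/N$, and add $\zeta+(n^{-3}/N)\sum_l|v_l|$. The result is one of at most $(CNn^3)^N$ functions $U$, and it satisfies $U\ge f_G$ and $\int(U-f_G)\,d\mu\le4n^{-3}$.

If $h(G,G_n)\ge s$, the arithmetic–geometric mean inequality gives
$$E\prod_i\Big(\frac{U}{f_{G_n}}(Y_i)\Big)^{1/2}\le\Big(\int\sqrt{Uf_{G_n}}\,d\mu\Big)^n\le\big(1-s/2+2n^{-3/2}\big)^n.$$
When $G$ maximizes the likelihood, the product is at least one. By Markov's inequality and a union bound, a maximizer has $h(G,G_n)\ge s$ with probability at most $C(CNn^3)^Ne^{-ns/2}$. Integrating the minimum of this bound and one over $s$ completes the proof. ∎

## B Proof of Lemma 5.5

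Replace $\Delta_l$ by $\Delta_l-\Delta_l(K_0)\delta_0$. This centers $f_{\Delta_l}$ in $L^2(\mu)$, leaves $\mathcal Df_{\Delta_l}$ unchanged, and at most doubles the total variation. Put
$$w=n^{-1/2}\sum_l\|\Delta_l\|_{\rm TV}\le2n^{-3/10}.$$
For $t\in[-n^{-1/2},n^{-1/2}]^N$, the measure
$$G_t=(1-w)\delta_0+\sum_l\big(n^{-1/2}|\Delta_l|+t_l\Delta_l\big)$$
is a prior. For large $n$, its mixture density $f_t$ satisfies
$$f_t\ge1/2,\qquad|f_t-1|\le w\bar f,\qquad|\mathcal Df_t|\le Cw\bar f.$$
Since $m_{G_t}-m(0)=\mathcal Df_t/f_t$, it follows that
$$\|m_{G_t}-m(0)-\mathcal Df_t\|^2\le Cw^4\int\bar f^4\,d\mu=O(n^{-6/5}).\tag{B.1}$$

The Fisher information matrix for $t$ in one observation is at most $8I$, because $\int(\sum_lv_lf_{\Delta_l})^2/f_t\,d\mu\le8|v|^2$. Give the $t_l$ independent densities proportional to $\cos^2(\pi\sqrt n\,t_l/2)$. This distribution has information matrix $\pi^2nI$.

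The van Trees inequality (Gill and Levit, 1995) states that every estimator of $\langle v,t\rangle$ has Bayes mean squared error at least $v^\top J^{-1}v$, where $J$ is the sum of the prior information and the expected sample information. Here $J\preceq18nI$.

Fix $i$ and the value $x$ of $Y_i$, and denote the other observations by $Y_{-i}$. Each component of $\mathcal Df_t(x)$ is affine in $t$. Therefore
$$E\big|\hat\theta_i(x,Y_{-i})-m(0)-\mathcal Df_t(x)\big|^2\ge\frac1{18n}\sum_l|\mathcal Df_{\Delta_l}(x)|^2.$$
Given $t$, the observation $Y_i$ is independent of $Y_{-i}$ and has density $f_t\ge1/2$. Integrate over $x$, and use (B.1) together with $|a+b|^2\ge|a|^2/2-|b|^2$. We obtain
$$E|\hat\theta_i-m_{G_t}(Y_i)|^2\ge\frac1{72n}\sum_l\|\mathcal Df_{\Delta_l}\|^2-O(n^{-6/5}).$$
The lemma now follows from (2.3). ∎
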